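# Instance-Optimal Noisy Search with Comparative Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor and separately for each data set, how many queries are needed to find a target among $n$ items when a user picks one of $k$ displayed items with probability proportional to its similarity to the target. If similarity decays polynomially, with an exponent above the dimension of the data, the answer is
$$\Theta\left(\frac{\log n}{\log k}+\frac{G}{\log\log k}\right),$$
where $G\le\log n$ is an explicit geometric quantity. The bound is attained by an efficient algorithm that knows only bounds on the rate of decay. In this range of exponents, $O(\log n/\log\log k)$ queries therefore always suffice, as asked by Lim and Auer. Moreover, the full speedup $\log k$ is available unless the ratio of the largest to the smallest distance is exponential in a power of $k$.

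## 1 Introduction

We study how much a retrieval system gains by showing more items at a time. In image search with relevance feedback [Cox et al., 2000, Auer and Leung, 2009], a user who has a picture in mind is shown $k$ candidates and clicks on one that resembles it. This is repeated until the picture appears. A click can carry $\log k$ bits, so one may hope that large displays shorten the search by a factor $\log k$.

[Lim and Auer, 2011] found that this hope can fail. For polynomially decaying similarity, the model that fitted their user data, they constructed points on the line where the gain is at most of order $\log\log k$. This leaves open whether the example is typical, whether worse examples exist, and how a system should use its $k$ slots on the data it actually has. We answer these questions by finding the query complexity of each individual data set.

### 1.1 The feedback model

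Let $(\mathcal X,d)$ be a metric space with $n$ points, one of which is the target $T$. A query is a set $\mathcal Q\subseteq\mathcal X$ of $k$ distinct points, where $4\le k\le n$. If $T\in\mathcal Q$, the search ends. Otherwise the user, independently of earlier responses, returns $q\in\mathcal Q$ with probability
$$\frac{f(d(T,q))}{\sum_{q'\in\mathcal Q}f(d(T,q'))}.$$
We allow any positive similarity function $f$ that satisfies, for fixed $0<\alpha\le\beta$,
$$(r/s)^\alpha\le f(s)/f(r)\le(r/s)^\beta\qquad(0<s\le r).\tag{1}$$
The polynomial similarity measure $f(r)=r^{-\theta}$ is the case $\alpha\le\theta\le\beta$.

Let $\tau$ be the number of queries, and let $\mathrm E_x$ denote expectation given $T=x$. The query complexity $\mathrm{OPT}$ is the least value of $\mathrm E\,\tau$ for a uniformly random target, over all algorithms that know $d$ and $f$.

For the upper bounds we assume that the data have dimension at most $D>0$, in the following sense. For a constant $A$ and all $0<s\le r$,
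$$\text{a ball of radius } r \text{ contains at most } A(r/s)^D \text{ points with pairwise distances}\ \ge s.\tag{2}$$
Every subset of $\mathbb R^D$, under any norm, satisfies (2) with $A=3^D$.

### 1.2 Overview of results

We introduce the *crowding* $G$ of a data set, which is computed from the numbers of points in balls. Our main result is that for $\alpha>D$ and all $k$ above a constant,
$$\mathrm{OPT}=\Theta\left(\frac{\log n}{\log k}+\frac{G}{\log\log k}\right),\tag{3}$$
with constants depending only on $A,D,\alpha,\beta$. The lower bound holds in every metric space and for every $\alpha>0$. The upper bound comes from one algorithm that works for all $f$ satisfying (1) and has a guarantee for each fixed target.

The closest earlier work is [Lim and Auer, 2011]. For polynomial similarity it gives an $O(\log n)$ algorithm with $k=2$ in fixed dimension, and the lower bound $\Omega(\log(n/2k)/\log\log k)$ for one family of data sets. Its $O(\log n/\log k)$ algorithm needs exponentially decaying similarity. That paper asks whether $O(\log n/\log\log k)$ queries suffice for all one-dimensional data, and whether the prior and the model parameters may be unknown. For $\theta>1$ we answer both questions positively, assuming that a bounded range for $\theta$ is known.

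Other related work concerns pairs of query points. [Karbasi et al., 2012] and [Kazemi et al., 2018] obtain bounds close to the entropy of the target, under other response models, when doubling the radius of a ball increases its mass by a bounded factor. This condition goes back to [Karger and Ruhl, 2002], and crowding can be seen as a measure of its failure. [Chumbalov et al., 2024] prove exponential convergence of a backtracking algorithm under polynomial similarity. We know of no earlier upper bound for polynomial similarity on general data that improves with $k$.

Section 2 states the results and Section 3 contains the proofs.

## 2 Results

Logarithms are to base 2, and $\log_+t=\max\{0,\log t\}$. Let $B(x,r)$ be the closed ball in $\mathcal X$, and let $N_x(r)=|B(x,r)|$. For $0<s\le r$ put
$$\kappa(r,s)=\min\{k,\ f(s)/f(r)\},\qquad \kappa(r,0)=k.$$
The *visibility* and the *crowding* of $x$ at scale $r$ are
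$$V_x(r)=\max_{0\le s\le r/2}N_x(s)\,\kappa(r,s),\qquad e_x(r)=\log_+\frac{N_x(r)}{V_x(r)}.$$
The crowding of a point and of the data set are
$$G(x)=\sum_{i\in\mathbb Z}e_x(2^i),\qquad G=\frac1n\sum_{x\in\mathcal X}G(x).$$

To interpret this, suppose that $x$ is the target and $k$ random points of $B(x,r)$ are shown. About $kN_x(s)/N_x(r)$ of them fall in $B(x,s)$. Such points are present, and outweigh the points at distance about $r$, roughly when $N_x(s)\kappa(r,s)\ge N_x(r)$. Thus $e_x(r)$ measures, in bits, how far a random query is from drawing the user closer to the target.

For example, let $f(r)=r^{-\theta}$ with $\theta>1$. Equally spaced points on the line have $G=0$ for large $k$. The points $x_i=4^i$ have $N_{x_i}(4^i)\ge i$ and $V_{x_i}(4^i)=k$, so $G\ge\log(n/k)-O(1)$.

### 2.1 Crowding slows down every algorithm

Suppose that all query points are far from the target, compared with the distance from the target to some reference point $y$. Then the $j$-th closest query point to $y$ is selected with probability $O(1/j)$, and the response carries only about $\log\log k$ bits. This is the mechanism behind the example of Lim and Auer. We show that it operates at every crowded scale of every data set, and that the costs at different scales add up.

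**Theorem 1.** *For every finite metric space and every $f$ satisfying (1),*
$$\mathrm{OPT}\ge c\left(\frac{\log n}{\log k}+\frac{G}{\log\log k}\right),$$
*where $c>0$ depends only on $\alpha$ and $\beta$.*

### 2.2 One algorithm is optimal on every data set

Crowding is the only obstacle to $k$-ary search. Given a ball believed to contain the target, the algorithm proceeds as follows.

- Show $k$ random points of the ball, and call the response the anchor.
- Find the distance from the anchor to the target up to a constant factor. To do this, split the possible distances into $\Theta(\log k)$ ranges and show exponentially more points from each successive range. Also show a random sample of the remaining points, in case the target has become visible.
- Show $k$ well-separated points at that distance from the anchor, and continue with a small ball around the response.

One pass reduces the number of candidates by a factor $\sqrt k$. Only the second step may need more than a constant number of queries, and its cost is governed by the crowding at the distance of the anchor. Errors are undone by backtracking, following [Feige et al., 1994]. The complete description is in Section 3.3.

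**Theorem 2.** *Let $\alpha>D$. There are constants $k_0$ and $C$, depending only on $A,D,\alpha,\beta$, such that the following holds for $k\ge k_0$. For every data set satisfying (2), every $f$ satisfying (1), and every target $x$, the algorithm has*
$$\mathrm E_x\tau\le C\left(\frac{\log n}{\log k}+\frac{G(x)}{\log\log k}\right).$$
*The algorithm does not use $f$, and it computes each query in $O(n(k+\log n))$ operations.*

Averaging over $x$ and applying Theorem 1 gives (3). In particular, not knowing the similarity function costs only a constant factor on every data set.

### 2.3 A speedup of $\log\log k$ is always possible

The crowding of a point never exceeds $\log(n/k)$. This gives a bound that does not depend on the geometry or on the distribution of the target.

**Theorem 3.** *Under the assumptions of Theorem 2, the algorithm finds every target in $O(\log n/\log\log k)$ expected queries. This applies to all one-dimensional data under polynomial similarity with $\theta>1$.*

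For $k\le\sqrt n$, the example of Lim and Auer is therefore a worst case up to a constant factor.

### 2.4 Moderate spread allows $k$-ary search

That example is also exceptional. Let the *spread* $\Delta$ be the ratio of the largest to the smallest nonzero distance.

**Theorem 4.** *Under the assumptions of Theorem 2,*
$$\mathrm{OPT}=O\left(\frac{\log n}{\log k}+\frac{\log\Delta}{k^{1-D/\alpha}}\right).$$
*The exponent is sharp on the line: for $f(r)=r^{-\theta}$ with $\theta>1$ and any fixed $\xi>1-1/\theta$, there are data sets with $n=\Theta(k^{1+\xi})$, $\log\Delta=\Theta(k^\xi)$ and $\mathrm{OPT}=\Theta(\log k/\log\log k)$.*

For instance, every such data set with spread polynomial in $n$ has query complexity $\Theta(\log n/\log k)$.

## 3 Proofs

### 3.1 Preliminaries

**Lemma 1.** *Suppose that $e_x(r_j)>0$ for $j=1,\dots,m$, that $r_{j+1}\le r_j/2$ for $j<m$, and that $0\le s\le r_m/2$. Then*
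$$\sum_{j=1}^m e_x(r_j)\le\log\frac{N_x(r_1)}{N_x(s)\,\kappa(r_1,s)}.$$
*In particular, $G(x)\le\log(n/k)$.*

*Proof.* Put $r_{m+1}=s$. By the definition of $V_x$,
$$e_x(r_j)\le\log\frac{N_x(r_j)}{N_x(r_{j+1})\,\kappa(r_j,r_{j+1})}.$$
Sum over $j$ and use $\kappa(r,r')\kappa(r',r'')\ge\kappa(r,r'')$. The last claim is the case $s=0$. □

**Lemma 2.** *If $r\le\delta<2r$, then*
$$\log_+\frac{N_x(2\delta)}{V_x(\delta)}\le4\beta+e_x(r)+e_x(2r)+e_x(4r).$$

*Proof.* For $s\le r/2$ we have $N_x(s)\kappa(2r,s)\le2^\beta V_x(r)$. For $r/2<s\le r$ we have $N_x(s)\kappa(2r,s)\le4^\beta N_x(r)$. Hence $V_x(2r)\le4^\beta2^{e_x(r)}V_x(r)$. Apply this twice to $N_x(2\delta)\le N_x(4r)\le2^{e_x(4r)}V_x(4r)$, and note that $V_x(r)\le V_x(\delta)$. □

### 3.2 Proof of Theorem 1

If the target $x$ is in the query, we say that the response is $x$. Let $p_x(q)$ be the probability of response $q$ to a given query $\mathcal Q$. Let $\mathrm{rk}_y(q)\in\{1,\dots,k\}$ be the position of $q$ when $\mathcal Q$ is sorted by distance from $y$. The next lemma extends Lemma 7 of [Lim and Auer, 2011] to arbitrary data.

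**Lemma 3.** *If $d(x,y)\le r$ and $0\le s\le\min\{r,d(x,q)\}$, then*
$$p_x(q)\le3^\beta\,\kappa(r,s)/\mathrm{rk}_y(q).$$

*Proof.* This is trivial if $\kappa(r,s)=k$. Otherwise $s>0$, so $q\ne x$, and we may assume $x\notin\mathcal Q$. Let $\delta=d(x,q)$. Each query point of rank at most $\mathrm{rk}_y(q)$ is within $d(x,y)+d(y,q)\le3\max\{r,\delta\}$ of $x$. Therefore
$$p_x(q)\,\mathrm{rk}_y(q)\le\frac{f(\delta)}{f(3\max\{r,\delta\})}\le3^\beta\frac{f(s)}{f(r)}.\qquad\square$$

**Lemma 4.** *There is $\lambda=O(\log^2k)$ such that every deterministic algorithm with $\mathrm E\,\tau<\infty$ satisfies*
$$\frac1n\sum_x2^{G(x)/4}\,\mathrm E_x[\lambda^{-\tau}]\le2.$$

*Proof.* We construct a random guesser that simulates the algorithm without a user and outputs a data point. We then bound from below the probability of each output.

Let $h_k=\sum_{j\le k}1/j$, and let $J=O(\log k)$ be the least positive integer with $(16^J/8)^\alpha\ge k$. The guesser starts with the candidate set $\mathcal C=\mathcal X$ and repeats the following phase.

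1. With probability $1/2$, output a uniform point of $\mathcal C$ and stop.
2. Draw an anchor $y$ uniformly from $\mathcal C$.
3. Answer the algorithm's next query, choosing $q$ with probability $1/(h_k\,\mathrm{rk}_y(q))$. With probability $1/2$, repeat this step.
4. Draw $j$ uniformly from $\{1,\dots,J,\infty\}$. With $q$ the last answer, set $\mathcal C=B(q,\,5\cdot16^{-j}d(q,y))$.

Fix $x$. Among the scales $2^i$ with $e_x(2^i)>0$, keep those with $i$ in one residue class modulo 4, chosen so that their total crowding is at least $G(x)/4$.

Cut a real search for $x$ into phases as follows. Let $r$ be the largest remaining scale. The phase lasts until the first response $q$ with $d(x,q)\le r/16$. If $q=x$, put $j=\infty$. Otherwise let $j\le J$ be the largest integer with $d(x,q)\le16^{-j}r$. Put $u=16^{-j}r$ and remove all scales larger than $u$. Stop when no scale remains. This defines an initial segment $\sigma$ of the responses, of length $|\sigma|\le\tau$, with phases $(r_1,u_1),\dots,(r_m,u_m)$.

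Consider the event that the guesser reproduces $\sigma$, its phases and its values of $j$, draws each anchor from $B(x,r_l)\setminus B(x,r_l/2)$, and then outputs $x$. We bound the factors in its probability.

*Candidate sets.* In a phase with parameters $(r,u)$, such an anchor has $7r/16\le d(q,y)\le17r/16$. The new set $\mathcal C$ thus has radius between $2u$ and $6u$, and its center is within $u$ of $x$. So
$$B(x,u)\subseteq\mathcal C\subseteq B(x,8u).$$
Put $n_0=n$ and $n_l=N_x(8u_l)$. After phase $l$ we have $|\mathcal C|\le n_l$. In particular, the final output step has probability at least $1/(2n_m)$.

*Anchors.* At the start of phase $l$ we have $B(x,r_l)\subseteq\mathcal C$, because $r_l\le u_{l-1}$ for $l>1$. Since $e_x(r_l)>0$, we have $N_x(r_l)>\min\{2,2^\alpha\}N_x(r_l/2)$. The anchor is therefore suitable with probability at least $c_1N_x(r_l)/n_{l-1}$, where $c_1=1-1/\min\{2,2^\alpha\}$.

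*Answers.* For a response that does not end its phase, Lemma 3 with $s=r/16$ gives $p_x(q)\le48^\beta/\mathrm{rk}_y(q)$. The last response of a phase satisfies
$$p_x(q)\le384^\beta\,\kappa(r,8u)/\mathrm{rk}_y(q).$$
For $j<J$ this follows from Lemma 3 with $s=u/16$. For $j\in\{J,\infty\}$ it holds because $\kappa(r,8u)=k$.

Let $\lambda=4\cdot384^\beta h_k(J+1)/c_1$. Multiplying these bounds, including the coin tosses and the choices of $j$, and using $m\le|\sigma|$, we find that the event has probability at least
$$\Pr(\sigma\mid T=x)\,\frac{\lambda^{-|\sigma|}}{2n}\prod_{l=1}^m\frac{N_x(r_l)}{N_x(8u_l)\,\kappa(r_l,8u_l)}.$$
The scales removed in phase $l$ are all at least $16u_l$. By Lemma 1, applied to each phase, the product is at least $2^{G(x)/4}$.

Different segments $\sigma$ give disjoint events. Hence the guesser outputs $x$ with probability at least $2^{G(x)/4}\mathrm E_x[\lambda^{-\tau}]/(2n)$. These probabilities sum to at most 1. □

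*Proof of Theorem 1.* By fixing the random choices of the algorithm, we may assume that it is deterministic. Lemma 4 and Jensen's inequality give $G/4\le1+\mathrm E\,\tau\cdot\log\lambda$. As $\tau\ge1$, this yields $\mathrm E\,\tau=\Omega(G/\log\log k)$.

There are at most $k^{t-1}$ possible $t$-th queries, so $\Pr(\tau=t)\le k^t/n$. Thus $\mathrm E[(2k)^{-\tau}]\le1/n$, and Jensen's inequality gives $\mathrm E\,\tau\ge\log n/\log(2k)$. Averaging the two bounds proves the theorem. □

### 3.3 Proof of Theorem 2

Let $\eta=1/300$. Choose integers $L$ and $m_0$, and then $\Lambda\ge10$, such that
$$\frac{8\cdot4^\beta}{L}\le\eta,\quad\Big(1-\frac1{1+2\cdot4^\beta}\Big)^{m_0}\le\eta,\quad\Lambda^\alpha\ge L^4,\quad m_0\Big(\frac2{\Lambda-1}\Big)^\alpha\le\eta.$$
These constants do not depend on $k$. Put
$$K=(2k/\eta)^{1/\alpha},\qquad\gamma=\frac1{\log k},\qquad g=\Big\lfloor\frac{\log k}{2\log L}\Big\rfloor,$$
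and let $w$ be the least integer with $\Lambda^{w-8}\ge2K$. Throughout, $k$ is sufficiently large in terms of $A,D,\alpha,\beta$. In particular, $K\ge4$ and $w\ge9$.

The *level* of $z$ with respect to $y$ is $\ell_y(z)=\lceil\log_\Lambda d(y,z)\rceil$, with $\ell_y(y)=-\infty$. Let
$$Y(y,a,b)=\{z:\ a\le\ell_y(z)\le b\}.$$
The target $x$ is now fixed. If $\delta=d(x,y)>0$ and $\ell=\ell_y(x)$, the triangle inequality gives
$$\begin{aligned}d(x,z)&>\delta/2&&\text{if }\ell_y(z)\le\ell-2,\\ d(x,z)&>\Lambda^{j-1}\delta/2&&\text{if }\ell_y(z)\ge\ell+j,\ j\ge2.\end{aligned}\tag{4}$$
In particular, all points of $B(x,\delta/2)$ have level within 1 of $\ell$.

The algorithm uses four subroutines. A statement about a call holds *reliably* if, given the past, with probability at least $1-\eta$ either it holds or the search ends during the call. A set of at most $k$ points is shown by adding arbitrary points to it. If Sample, Net or Ladder is applied to a set $Y$ with $|Y|\le k$, it shows $Y$ and returns nothing. This ends the search when $x\in Y$, so in Lemmas 6–8 we may assume $|Y|>k$.

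**Test$(y,i)$.** Let $I=B(y,\Lambda^i)$ and $O=\{z:\ell_y(z)\ge i+2\}$. If $|I|\le k$, show $I$ and return no. Otherwise, if $|O|\le k$, show $O$ and return yes. In the remaining case, show $\lceil k/2\rceil$ points of $I$ together with the $\lfloor k/2\rfloor$ points of $O$ closest to $y$. Do this $m_0$ times, and return no exactly if some response is in $O$. The use of the closest points outside a ball is taken from Section 2.2 of [Lim and Auer, 2011].

**Lemma 5.** *Test$(y,i)$ reliably returns yes if $\ell_y(x)\le i$, and no if $\ell_y(x)\ge i+2$.*

*Proof.* Only the last case needs proof, and we may assume that $x$ is not shown. If $x\in I$, the points of $I$ are within $2\Lambda^i$ of $x$ and those of $O$ are beyond $(\Lambda-1)\Lambda^i$. So a response is in $O$ with probability at most $(2/(\Lambda-1))^\alpha$.

If $x\in O$, put $\delta=d(x,y)$. The shown points of $O$ are within $2\delta$ of $x$, and those of $I$ are beyond $\delta/2$. So a response is in $O$ with probability at least $1/(1+2\cdot4^\beta)$. The claims follow from the choice of $m_0$ and $\Lambda$. □

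**Sample$(Y)$.** Show a uniformly random $k$-subset of $Y$ and return the response.

**Lemma 6.** *(a) If $B(x,\rho)\subseteq Y$ and $N_x(\rho)\ge|Y|/\sqrt k$, the response is reliably within $K\rho$ of $x$.*

*(b) If $B(x,\delta/2)\subseteq Y$ and $|Y|\le V_x(\delta)/L$, the response is reliably within $\delta/2$ of $x$.*

*Proof.* (a) The sample misses $B(x,\rho)$ with probability at most $e^{-\sqrt k}\le\eta/2$. Otherwise $x$ is shown, or some shown point has similarity at least $f(\rho)$. The shown points beyond $K\rho$ have total similarity at most $kK^{-\alpha}f(\rho)=\eta f(\rho)/2$.

(b) Let $s$ attain the maximum in $V_x(\delta)$. Then $s>0$, since $V_x(\delta)>k$. The number of shown points in $B(x,s)$ is hypergeometric with mean
$$\mu=kN_x(s)/|Y|\ge Lk/\kappa(\delta,s)\ge L$$
and variance at most $\mu$. By Chebyshev's inequality it is at least $\mu/2$ with probability at least $1-4/L$. These points then have total similarity at least $\mu f(s)/2\ge Lkf(\delta)/2$. The shown points beyond $\delta/2$ have total similarity at most $2^\beta kf(\delta)$. The failure probability is at most $(4+2^{\beta+1})/L\le\eta$. □

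**Net$(Y)$.** Starting from any point of $Y$, repeatedly add the point of $Y$ farthest from those already chosen [Gonzalez, 1985]. Show the first $k$ points and return the response.

**Lemma 7.** *If $x\in Y\subseteq B(y,R)$, the response is reliably within $\Lambda^{-w-3}R$ of $x$.*

*Proof.* Let $s$ be the distance of the $k$-th point from the earlier ones. The shown points have pairwise distances at least $s$, and one of them is within $s$ of $x$. By (2), $s\le2R(A/k)^{1/D}$. Also by (2), the shown points farther than $2^{j_0}s$ from $x$ have total similarity at most
$$\sum_{j\ge j_0}A\,2^{(j+1)D}\,2^{-j\alpha}f(s).$$
Since $\alpha>D$, this is at most $\eta f(s)$ for a constant $j_0$. So the response is reliably within $O(k^{-1/D})R$ of $x$. Finally, $\Lambda^{w+3}=O(k^{1/\alpha})=o(k^{1/D})$. □

**Ladder$(y,a,b)$.** Let $Y=Y(y,a,b)$. Order $\mathcal X\setminus\{y\}$ by distance from $y$, breaking ties in a fixed way, and give the $i$-th point weight $i^{\gamma-1}$. Write $\omega(\cdot)$ for total weight. Choose integer cuts
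$$a-1=c_0<c_1<\dots<c_m=b+1,\qquad m\le g,$$
such that
$$\omega\big(Y(y,c_{t-1}+1,c_t-1)\big)\le\omega(Y)/g\quad\text{for all }t.\tag{5}$$
To find them, scan the levels upwards and cut whenever the weight since the last cut exceeds $\omega(Y)/g$.

Block $t$ consists of the points of $Y$ with level in $(c_{t-1},c_t]$. Give the $j$-th point of block $t$, in order of distance from $y$, the score $j/L^t$. Show the $k$ points of lowest score, and return the index of the block containing the response.

**Lemma 8.** *If $x$ is in block $t$, the returned index is reliably within 1 of $t$.*

*Proof.* Let $\pi$ be the largest score shown. At most $2L^g\le2\sqrt k<k$ points have score at most 1, so $\pi>1$. Each block $t'$ contributes at most $\pi L^{t'}$ points.

Let $\delta=d(x,y)$ and suppose that $x$ is not shown. Then block $t$ contributes at least $\pi L^t-1\ge\pi L^t/2$ points. They all precede $x$, so they are within $2\delta$ of it.

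Points in blocks up to $t-2$ have level at most $\ell_y(x)-2$. Points in block $t+j$ have level at least $\ell_y(x)+j$. By (1) and (4), the failure probability is at most
$$2\cdot4^\beta\Big(2L^{-2}+\sum_{j\ge2}L^j\Lambda^{-(j-1)\alpha}\Big)\le\frac{8\cdot4^\beta}{L^2}\le\eta.\qquad\square$$

**The algorithm.** It keeps a stack of states. A *ball state* $(y,b)$ claims that $\ell_y(x)\le b$. An *annulus state* $(y,a,b)$ claims that $a\le\ell_y(x)\le b$, and its set is $Y(y,a,b)$. A state is *correct* if its claim holds, and *plausible* if the claim holds after each bound is relaxed by 1.

To *check* a state, call Test$(y,b)$, and for an annulus state also Test$(y,a-2)$. Accept if the first call returns yes and the second, if made, returns no. When the calls behave as in Lemma 5, correct states are accepted and accepted states are plausible.

The stack starts with a root ball state whose ball contains $\mathcal X$. The root is always accepted. Each round begins by checking the top state. If it is rejected, it is popped and the round ends. Otherwise there are two cases.

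- **The top is $(y,b)$.** Let $y'=\text{Sample}(B(y,\Lambda^{b+2}))$. Push $(y',a,b+3)$, where $a=\min_{z\ne y'}\ell_{y'}(z)$.
- **The top is $(y,a,b)$.** Let $q=\text{Sample}(Y(y,a,b))$ and $t=\text{Ladder}(y,a,b)$. The *candidate levels* are $a$, $b$, $\ell_y(q)$ and $c_{t-2},\dots,c_{t+1}$.
  1. For each candidate level $i$, let $z=\text{Net}(Y(y,i-1,i+1))$ and call Test$(z,\ell_y(z)-w-1)$. At the first yes, push the ball state $(z,\ell_y(z)-w)$ and end the round.
  2. Check the states $(y,c_{j-1}+1,c_j-1)$ for $j=t-1,t,t+1$. Push the first one that is accepted, if any.

Steps that refer to an undefined value or to an empty range of levels are skipped. A round makes at most 24 calls, and so at most $24m_0$ queries.

For the analysis, a pushed state is *useful* if it is correct and is one of the following:

- (U1) a ball state;
- (U2) an annulus state with anchor $y'$, pushed on a ball state $(y,b)$, such that $N_x(d(x,y')/(2K))\le N_x(\Lambda^{b+3})/\sqrt k$;
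- (U3) an annulus state with anchor $y$, pushed on an annulus state whose set contains $x$ and has more than $V_x(d(x,y))/L$ points.

All other states, except the root, are *wasted*.

**Lemma 9.** *Given the past, with probability at least $1-24\eta$ a round ends the search, pops a wasted state, or pushes a useful state.*

*Proof.* Suppose that the search does not end, and that each call behaves as in Lemmas 5–8 whenever the hypothesis used below holds. A rejected state is then not correct, so it is wasted. It remains to consider a plausible top state.

Let the top be $(y,b)$. Then $Y=B(y,\Lambda^{b+2})$ satisfies
$$B(x,\Lambda^{b+2}/2)\subseteq Y\subseteq B(x,2\Lambda^{b+2}),$$
so the pushed state is correct. Let $\rho$ be the least radius with $N_x(\rho)\ge N_x(\Lambda^{b+3})/\sqrt k$. If $B(x,\rho)\subseteq Y$, Lemma 6(a) gives $d(x,y')\le K\rho$. Otherwise $\rho>\Lambda^{b+2}/2$, and $d(x,y')\le4\rho\le K\rho$. In both cases $d(x,y')/(2K)<\rho$, so (U2) holds.

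Now let the top be $(y,a,b)$, with set $Y$. Put $\ell=\ell_y(x)$ and $\delta=d(x,y)$. If a ball state is pushed, its test returned yes, so it is correct and (U1) holds. Suppose that no ball state is pushed.

Then no candidate level $i$ is within 1 of $\ell$. Indeed, for such a level Lemma 7 would give $d(x,z)\le\Lambda^{i-w-2}\le\Lambda^{\ell_y(z)-w-1}$, and the test would return yes. We apply this to each kind of candidate.

- Since $a$ and $b$ are candidates, $a+2\le\ell\le b-2$. By (4), $B(x,\delta/2)\subseteq Y$. As the search did not end, $q$ and $t$ are defined.
- Since $\ell_y(q)$ is a candidate, $d(x,q)>\delta/2$. By Lemma 6(b), $|Y|>V_x(\delta)/L$.
- By Lemma 8, the block $j$ containing $x$ is within 1 of $t$. So $c_{j-1}$ and $c_j$ are candidates, and $c_{j-1}+2\le\ell\le c_j-2$.

The state $(y,c_{j-1}+1,c_j-1)$ is therefore correct, and the other checked states are not plausible. It is pushed, and (U3) holds. □

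**Lemma 10.** *If the stack contains $U$ useful and $W$ wasted states, then*
$$U\le5W+\Gamma,\qquad\text{where }\ \Gamma=\frac{16\log n}{\log k}+\frac{2G(x)}{\log\log k}.$$

*Proof.* We may assume $U>0$ and discard the states above the highest useful one. The top state is then correct.

Let $(y_1,b_1),\dots,(y_m,b_m)$ be the ball states, from the bottom. The consecutive annulus states above the $j$-th ball state share an anchor $y'_j$ and form *stage $j$*. Only stage $m$ can be empty. Put
$$\delta_j=d(x,y_j'),\qquad R_j=\Lambda^{b_j+6},\qquad M_j=N_x(R_j),\qquad M_{m+1}=1.$$

*The stages occupy separate scales.* Whatever the responses were, the construction gives
$$d(y_j,y'_j)\le\Lambda^{b_j+2},\qquad\ell_{y'_j}(y_{j+1})=b_{j+1}+w\le b_j+5.$$
So the $b_j$ decrease strictly, and $d(y_j,y_{j+1})\le2\Lambda^{b_j+5}$. Since the top state is correct, also $d(x,y_m)\le2\Lambda^{b_m+5}$. Summing a geometric series gives $d(x,y_j)\le4\Lambda^{b_j+5}$ for all $j$. Hence $\delta_j\le5\Lambda^{b_j+5}$, and for $j<m$,
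$$\delta_j\ge\Lambda^{b_{j+1}+w-1}-4\Lambda^{b_{j+1}+5}\ge\Lambda^{b_{j+1}+w-2}.$$
By the choice of $w$ we obtain
$$\delta_j\le R_j/2,\qquad R_{j+1}\le\delta_j/(2K).\tag{6}$$

*The number of stages.* The $M_j$ are nonincreasing. If stage $j<m$ begins with a useful state, then (U2) and (6) give $M_{j+1}\le M_j/\sqrt k$. Therefore
$$m\le1+W+2\log n/\log k.\tag{7}$$

*The length of a stage.* Suppose that stage $j$ contains $p_j\ge1$ useful states of type (U3). The set of its first state consists of the points closest to $y'_j$ and lies in $B(x,R_j)$. Its weight is thus at most $\sum_{i\le M_j}i^{\gamma-1}\le M_j^\gamma/\gamma$. Let $Y$ be the set of the state on which the last useful state of type (U3) was pushed. By (5),
$$\omega(Y)\le M_j^\gamma\,g^{-(p_j-1)}/\gamma.$$

Put $N=N_x(2\delta_j)$ and $v=\min\{N,V_x(\delta_j)\}/L$. By (U3), $x\in Y$ and $|Y|\ge v$. In the order by distance from $y'_j$, the points of $Y$ are consecutive and $x$ has position at most $N$. Since $u(N+u)^{\gamma-1}$ increases with $u$,
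$$\omega(Y)\ge|Y|\,(N+|Y|)^{\gamma-1}\ge v(N+v)^{\gamma-1}\ge vN^{\gamma-1}/2.$$
Comparing the two bounds, and using $N\ge M_{j+1}$, gives
$$(p_j-1)\log g\le\log\frac{2L}\gamma+\gamma\log\frac{M_j}{M_{j+1}}+\log_+\frac{N}{V_x(\delta_j)}.$$

Let $r_j$ be the power of 2 with $r_j\le\delta_j<2r_j$. For large $k$ we have $\log(2L/\gamma)+4\beta\le2\log g$, so Lemma 2 yields
$$p_j\le3+\frac{\gamma\log(M_j/M_{j+1})+e_x(r_j)+e_x(2r_j)+e_x(4r_j)}{\log g}.$$
By (6), $\delta_{j+1}\le\delta_j/16$, so different stages use different scales. There are at most $2m$ useful states of types (U1) and (U2). Summing over the stages,
$$U\le5m+\frac{\gamma\log n+G(x)}{\log g}.$$
The claim follows from (7), $n\ge k$, and $\log g\ge\max\{1,\frac12\log\log k\}$. □

*Proof of Theorem 2.* Let $\Phi=5W-U$, and let $\Phi$ decrease by 1 in the round that ends the search. Initially $\Phi=0$, and $\Phi\ge-\Gamma-1$ at all times by Lemma 10.

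A round increases $\Phi$ by at most 5. By Lemma 9, it decreases $\Phi$ by at least 1 with probability at least $0.92$. The expected change in each round is therefore at most $-1/2$. By optional stopping at bounded times and monotone convergence, the expected number of rounds is at most $2\Gamma+2$. Each round uses at most $24m_0$ queries.

The subroutines use only distances and the constants above. Each requires at most sorting, in $O(n\log n)$ operations, or one farthest-point traversal, in $O(nk)$ operations. □

### 3.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Insert the bound $G(x)\le\log(n/k)$ of Lemma 1 into Theorem 2. □

**Lemma 11.** *If (2) holds and $k\ge2^\alpha$, then*
$$G\le2^DA\,(2+\log\Delta)\,k^{D/\alpha-1}.$$

*Proof.* Fix $r$ and let $s=rk^{-1/\alpha}\le r/2$. Then $\kappa(r,s)=k$, so $e_x(r)\le N_x(r)/(kN_x(s))$. By symmetry of $d$,
$$\sum_x\frac{N_x(r)}{N_x(s)}=\sum_z\ \sum_{x\in B(z,r)}\frac1{N_x(s)}.$$
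Take a maximal subset of $B(z,r)$ with pairwise distances at least $s/2$. By (2), it splits the ball into at most $A(2r/s)^D$ parts of diameter at most $s$. Each part contributes at most 1 to the inner sum. Thus the average of $e_x(r)$ over $x$ is at most $2^DAk^{D/\alpha-1}$.

Finally, $e_x(r)>0$ requires that some distance lie in $(r/2,r]$. This holds for at most $2+\log\Delta$ powers of 2. □

*Proof of Theorem 4.* The upper bound follows from Theorem 2 and Lemma 11. For sharpness, let $m=\lceil k^\xi\rceil$ and
$$\mathcal X=\{2^i(1+j/k):\ 1\le i\le m,\ 0\le j<k\}.$$
Then $n=mk$ and $\log\Delta=m+\log k+O(1)$.

Consider a point $x$ with $i>m/2$ and $j\ge k/2$, and let $r=2^{i+1}$. Then $N_x(r)\ge mk/2$. For $s\le r/2$, the ball $B(x,s)$ lies in $[2^{i-1},\infty)$, where consecutive data points are at least $r/(4k)$ apart. So $N_x(s)\le1+8ks/r$, and
$$V_x(r)\le k+8k\max_{s>0}\frac sr\min\{k,(r/s)^\theta\}\le9k^{2-1/\theta}.$$
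Hence $e_x(r)\ge(\xi-1+1/\theta)\log k-\log18$ for a constant fraction of the points. Together with Lemma 1 this gives $G=\Theta(\log k)$, and (3) completes the proof. □

## 4 Open problems

The characterization (3) leaves several questions open.

- What is the query complexity of an individual data set when $\alpha\le D$? Theorem 1 remains valid there. The proof of Theorem 2 uses $\alpha>D$ only in Lemma 7.

- Theorem 2 gives an upper bound under every prior, but we have proved optimality only for a uniformly random target. Does (3) hold for a known nonuniform prior, with counts replaced by masses and $\log n$ by the entropy? The difficulty is that a heavy point can be shown only once in a query, so Lemma 6(b) does not carry over.

- If the user may rank several of the displayed points, how does the cost of crowding decrease with the length of the ranking?
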